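\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newcommand{\id}{I}
\newcommand{\C}{\mathbb{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\Aff}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\prob}{\textbf{(P)}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\fin}{in}
\DeclareMathOperator{\fout}{out}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Indirect stabilization of $N$-level quantum systems:\\
a complete criterion, and the optimal rate for a qubit ancilla}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $N$-level system is coupled to a $d$-level ancilla, and Markovian noise acts on the ancilla only. The noise and the local Hamiltonians are fixed, while the static coupling can be chosen freely, with no bound on its strength. For all finite $d,N\geq2$, we prove that a given pure state of the system can be made globally attractive if and only if the noise operators have a common invariant subspace whose orthogonal complement is not invariant. No control on the ancilla is needed. Under this condition, and for fixed noise, the target can be approached in a time of order $\log N$, which is optimal. For $d=2$ and every $N$, we show that the supremum of the exponential decay rates of the infidelity is exactly $\gamma/2$, where $\gamma$ is an explicit damping constant of the ancilla, and that no time-dependent Hamiltonian has a larger rate.
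\end{abstract}

\section{Introduction}

Dissipation can prepare a quantum state without measurements and without knowledge of the initial condition \cite{VWC09,SW10}. Often, however, the noise cannot be designed, and it reaches the system of interest only through an auxiliary one. What remains to be designed is the interaction between the two.

Chittaro \cite{Ch26a,Ch26b} asked when a static interaction with a noisy qubit can drive an $N$-level system to a prescribed pure state. The paper \cite{Ch26b} gives necessary conditions for every $N$. It proves stabilizability for $N=2$, by listing the invariant subspaces of the dynamics and allowing a constant control to detune the ancilla, and it treats one case with $N=4$ numerically. It does not estimate the speed of convergence.

We solve this problem for every $N$ and for an ancilla of any finite dimension $d$. The answer depends on one number $\gamma\geq0$, computed from the noise operators. For a qubit whose noise operators are upper triangular, $\gamma$ is the sum of the squared moduli of their off-diagonal entries. With arbitrary local Hamiltonians, and with no constraint on the strength of the coupling, we prove the following.
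\begin{itemize}
\item Stabilization is possible if and only if $\gamma>0$, and detuning is never needed. We also describe all stabilizing couplings (Theorem~\ref{thm:crit}).
\item If $\gamma>0$, the infidelity can be made to decay at any rate below $\gamma/d$, whatever $N$ is. Another coupling keeps it below $N^2e^{-\gamma t/(4d)}$ at all times (Theorem~\ref{thm:speed}).
\item For a qubit ancilla, which is the setting of \cite{Ch26b}, the supremum of the rates is exactly $\gamma/2$. Arbitrary time-dependent control of the whole composite system does not increase it (Theorem~\ref{thm:qubit}).
\end{itemize}

The closest general results are those of Ticozzi, Viola and their coauthors \cite{TV08,TV09,TLCV12}. They show that an invariant subspace can be made attractive by an \emph{unrestricted} constant Hamiltonian exactly when its complement is not invariant, and they give tests of attractivity and a design algorithm for restricted controls. In the present problem both partial traces of the Hamiltonian are prescribed, and Theorem~\ref{thm:crit} says that this is never an obstruction. Beer and Burgarth \cite{BB26} give sufficient conditions for local noise to drive a given excitation-conserving system to its vacuum.

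Cooling under fast, unrestricted, time-dependent control is studied in \cite{STK04,MEDS23,Ma24} through the eigenvalues of the state, a point of view that we borrow. Malvetti \cite{Ma24} finds time-optimal protocols for a single qubit with one noise operator, and for two qubits of which one undergoes pure amplitude damping. The latter model is the closest precedent for the upper bound in Theorem~\ref{thm:qubit}, which covers every $N$ and every noise on the qubit. Our proof rests on an inequality for three orthonormal vectors (Lemma~\ref{lem:three}), which limits the decay of the third elementary symmetric function of the state.

The paper is organized as follows. Section~\ref{sec:problem} states the problem, and Section~\ref{sec:rep} collects the two forms of the dynamics that we use. Section~\ref{sec:any} treats an ancilla of any dimension and Section~\ref{sec:qubit} a qubit ancilla. Section~\ref{sec:ex} contains examples. A linear-algebra construction is carried out in the Appendix.

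\section{Statement of the problem}\label{sec:problem}

Let $d,N\geq2$. The ancilla $\mathbf A$ and the system $\mathbf S$ are described by a density matrix $\rho$ on $\mathcal H=\C^d\otimes\C^N$, which obeys the GKSL equation \cite{GKS76,Li76}
\begin{equation}\label{eq:GKSL}
\dot\rho=\LL(\rho)=-i[H,\rho]+\sum_k\Big(L_k\rho L_k^\dagger-\tfrac12L_k^\dagger L_k\rho-\tfrac12\rho L_k^\dagger L_k\Big).
\end{equation}
We make two assumptions.
\begin{itemize}
\item[(D)] $L_k=\ell_k\otimes\id$, for a finite family of constant $d\times d$ matrices $\ell_k$.
\item[(H)] $H=h_A\otimes\id+H_I+\id\otimes h_S$, where $h_A,h_S$ are constant, Hermitian and traceless, and $H_I$ is a \emph{coupling}, that is, a constant Hermitian matrix with $\tr_AH_I=0$ and $\tr_SH_I=0$.
\end{itemize}
Constant controls on the ancilla, which are allowed in \cite{Ch26b}, only change $h_A$. Since our results hold for every $h_A$, we omit them.

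Fix a unit vector $\psi_*\in\C^N$, and set $\pi=|\psi_*\rangle\langle\psi_*|$ and $P_*=\id\otimes\pi$. The \emph{infidelity} of a state is
\[
\eps(\rho)=1-\langle\psi_*|\tr_A\rho|\psi_*\rangle=\tr\big((\id-P_*)\rho\big).
\]
It vanishes exactly on the target set $\{\rho:\tr_A\rho=\pi\}$. By compactness, a trajectory approaches this set if and only if its infidelity tends to zero. The problem of \cite{Ch26b} is therefore the case $d=2$ of the following one.

\smallskip\noindent
\prob\ \emph{Given $h_A$, $h_S$, the $\ell_k$ and $\psi_*$, find a coupling such that $\eps(\rho(t))\to0$ along every solution of \eqref{eq:GKSL}.}
\smallskip

We call such a coupling \emph{stabilizing}. To measure the speed of convergence, we set
\[
\eps_H(t)=\max_{\rho(0)}\eps(\rho(t)),\qquad
R(H)=\liminf_{t\to\infty}\Big(-\frac1t\log\eps_H(t)\Big),\qquad
R_*=\sup_{H_I}R(H),
\]
where the supremum runs over all couplings. Our upper bounds on $R(H)$ do not need (H). They hold for every \emph{time-dependent Hamiltonian}, by which we mean a locally integrable map from $[0,\infty)$ to the Hermitian matrices on $\mathcal H$.

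\subsection{Notations}

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Scalar products are linear in the second argument, and projectors are orthogonal.

As in \cite{BN08}, a subspace $V\subseteq\C^d$ is called \emph{lazy} if $\ell_kV\subseteq V$ for every $k$. Given a lazy $V$, we denote by $p$ its projector, put $q=\id-p$, and define
\begin{equation}\label{eq:gamma}
G_V=\sum_k(p\ell_kq)^\dagger(p\ell_kq),\qquad
\gamma=\max_{V\text{ lazy}}\tr G_V,\qquad
\bar\gamma=\max_{V\text{ lazy}}\|G_V\|.
\end{equation}
The maxima exist because the projectors on lazy subspaces form a compact set. Clearly $\bar\gamma\leq\gamma$, and $\gamma>0$ if and only if some lazy subspace has an orthogonal complement that is not lazy.

For a matrix $\ell$ with eigenvalues $\zeta_i$, let $b(\ell)=(\|\ell\|_F^2-\sum_i|\zeta_i|^2)^{1/2}$ be its departure from normality \cite{He62}. If $d=2$, this is the modulus of the off-diagonal entry of $\ell$ in any orthonormal basis that makes it triangular. Hence, for $d=2$,
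\begin{equation}\label{eq:gamma2}
\gamma=\begin{cases}\sum_kb(\ell_k)^2&\text{if the $\ell_k$ have a common eigenvector,}\\0&\text{otherwise.}\end{cases}
\end{equation}

\section{Two representations of the dynamics}\label{sec:rep}

\subsection{Heisenberg representation}

Put $M=-iH-\frac12\sum_kL_k^\dagger L_k$. For constant $H$, observables evolve under the positivity-preserving semigroup generated by
\[
\LL^*(X)=M^\dagger X+XM+\sum_kL_k^\dagger XL_k .
\]
A subspace of $\mathcal H$ is \emph{collecting} if it is invariant under $M$ and under every $L_k$ \cite{BN08,TV08}. For a lazy $V$, let $\Aff_V$ be the set of couplings that make $V\otimes\psi_*$ collecting. It is defined by affine equations. Set
\[
Q=\id-p\otimes\pi,\qquad \XX_V=\{X=X^\dagger:\ X=QXQ\}.
\]
Let $H_I\in\Aff_V$. If $X\in\XX_V$, then $\LL^*(X)$ vanishes on $V\otimes\psi_*$, so $\LL^*$ maps $\XX_V$ into itself. Since $(\id-Q)L_kQ=p\ell_kq\otimes\pi$, we get in particular
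\begin{equation}\label{eq:LQ}
\LL^*(Q)=Q\LL^*(Q)Q=-\sum_kQL_k^\dagger(\id-Q)L_kQ=-G_V\otimes\pi\leq0 .
\end{equation}
We denote by $D_V(H_I)$ the determinant of the restriction of $\LL^*$ to $\XX_V$. It is a polynomial on $\Aff_V$.

\subsection{Eigenvalue representation}\label{sec:eig}

Here $H$ may depend on time. Let $\rho(t)$ be a solution with $\rho(0)>0$. Then $\rho(t)>0$ for all $t$, because $\rho(t)\geq U(t)\rho(0)U(t)^\dagger$, where $U$ is the invertible solution of $\dot U=MU$, $U(0)=\id$.

Let $n=dN$, and let $\lambda_1\geq\dots\geq\lambda_n>0$ be the eigenvalues of $\rho(t)$, with orthonormal eigenvectors $u_1,\dots,u_n$. No regularity in $t$ is required of the $u_i$. As in \cite{STK04,MEDS23}, the Hamiltonian drops out of the diagonal entries of \eqref{eq:GKSL} in this basis: for almost every $t$,
\begin{equation}\label{eq:diag}
\langle u_i,\dot\rho\,u_i\rangle=\sum_j\big(x_{ij}^2\lambda_j-x_{ji}^2\lambda_i\big),\qquad
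x_{ij}=\Big(\sum_k|\langle u_i,L_ku_j\rangle|^2\Big)^{1/2}.
\end{equation}

Let $P_m$ be the projector on the span of $u_1,\dots,u_m$, and let $T_m=\sum_{i>m}\lambda_i$. Recall that $T_m$ is the minimum of $\tr(P^\perp\rho)$ over the projectors $P$ of rank $m$, where $P^\perp=\id-P$. Since $P_*$ has rank $d$ and $\rho\geq\lambda_mP_m$,
\begin{equation}\label{eq:tail}
T_d\leq\eps(\rho),\qquad \lambda_m\tr\big(P_mP_*^\perp\big)\leq\eps(\rho).
\end{equation}
The function $T_m$ is locally absolutely continuous. For fixed $t$, the function $t'\mapsto\tr(P_m(t)^\perp\rho(t'))-T_m(t')$ is non-negative and vanishes at $t'=t$. Hence $\dot T_m=\tr(P_m^\perp\dot\rho)$ almost everywhere, and \eqref{eq:diag} gives
\begin{equation}\label{eq:Tdot}
\dot T_m=\sum_{i\leq m<j}\big(x_{ji}^2\lambda_i-x_{ij}^2\lambda_j\big)\geq\lambda_m\fout(P_m)-T_m\fin(P_m),
\end{equation}
where
\[
\fout(P)=\sum_k\|P^\perp L_kP\|_F^2,\qquad
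\fin(P)=\Big\|\sum_kP^\perp L_k^\dagger PL_kP^\perp\Big\|.
\]

\section{Stabilizing any pure reduced state: necessary and sufficient conditions}\label{sec:any}

\subsection{On the necessity of a collecting subspace}

The first step reduces \prob\ to the attractivity of a subspace. The determinant test that appears here is due to \cite{TLCV12}; we include its short proof.

\begin{proposition}\label{prop:nec}
Assume {\rm(D)} and {\rm(H)}.
\begin{enumerate}
\item[\rm(i)] If $V$ is lazy and $H_I\in\Aff_V$, then $e^{t\LL^*}(Q)\to0$ if and only if $D_V(H_I)\neq0$.
\item[\rm(ii)] A coupling $H_I$ is stabilizing if and only if $H_I\in\Aff_V$ and $D_V(H_I)\neq0$ for some lazy $V$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) By \eqref{eq:LQ}, the matrices $e^{t\LL^*}(Q)\geq0$ are non-increasing in $t$. Their limit lies in $\XX_V\cap\ker\LL^*$, so it is zero if $D_V(H_I)\ne0$. Conversely, every $X\in\XX_V$ satisfies $\pm X\leq\|X\|Q$. If $e^{t\LL^*}(Q)\to0$, then $e^{t\LL^*}(X)\to0$, and so $\XX_V\cap\ker\LL^*=\{0\}$.

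(ii) Sufficiency follows from (i) and $\id-P_*\leq Q$. For necessity, let $\rho(t)$ be the solution issued from $\id/n$. As the semigroup is bounded, $\rho(t)$ has a Ces\`aro limit $\bar\rho$, which is an equilibrium. Since $\eps(\bar\rho)=0$, the range of $\bar\rho$ is $V\otimes\psi_*$ for some subspace $V$. Let $Q$ be the projector on $\ker\bar\rho$. From $Q\LL(\bar\rho)Q=0$ we get $QL_k\bar\rho=0$ for all $k$, and then $Q\LL(\bar\rho)=0$ gives $QM\bar\rho=0$. So $V$ is lazy and $H_I\in\Aff_V$. Finally, $\frac1n\tr e^{t\LL^*}(Q)=\tr(Q\rho(t))$ is non-increasing and has Ces\`aro limit $\tr(Q\bar\rho)=0$. Thus $e^{t\LL^*}(Q)\to0$, and (i) applies.
\end{proof}

\subsection{Existence of a stabilizing coupling}\label{sec:exist}

Fix a lazy $V$ with $G_V\neq0$, and put $r=\dim V$ and $s=d-r$. Both are positive. We first make $V\otimes\psi_*$ collecting.

\begin{lem}\label{lem:HV}
Let $\Lambda=\sum_k\ell_k^\dagger\ell_k$ and $h_V=\frac i2(q\Lambda p-p\Lambda q)$. Then $\Aff_V$ contains
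\begin{equation}\label{eq:HV}
H_I^V=(h_A-h_V)\otimes\frac{\id-N\pi}{N-1}+\frac{r\id-d\,p}{s}\otimes h_S .
\end{equation}
\end{lem}

\begin{proof}
The four factors in \eqref{eq:HV} are Hermitian and traceless, so $H_I^V$ is a coupling. The corresponding total Hamiltonian is
\[
H=h_V\otimes\id+\frac N{N-1}(h_A-h_V)\otimes(\id-\pi)+\frac ds\,q\otimes h_S .
\]
The last two terms vanish on $V\otimes\psi_*$, and $q(-ih_V-\frac12\Lambda)p=0$. Hence $M$ preserves $V\otimes\psi_*$.
\end{proof}

To obtain attractivity, we arrange $\mathcal H$ as a ladder that the noise can only descend, and we mix each rung by a strong coupling. This is the mechanism of sideband cooling, and the position on the ladder plays the role of the excitation number in \cite{BB26}. The difficulty is that the mixing term must have zero partial traces.

\begin{definition}
A \emph{profile} is a sequence of integers $(m_0,\dots,m_J)$ with $J\geq1$ and sum $N$, such that $m_0=1$, $\nu_j:=m_j/m_{j-1}\in\{1,2\}$ for $1\leq j\leq J$, and $\nu_J=1$. Its \emph{width} is $w=s+r\max_j\nu_j$.
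\end{definition}

Given a profile, choose an orthogonal decomposition $\C^N=E_0\oplus\dots\oplus E_J$ with $E_0=\C\psi_*$ and $\dim E_j=m_j$, and put $E_{-1}=E_{J+1}=\{0\}$. Then $\mathcal H$ is the orthogonal sum of the rungs
\[
\BB_j=(V^\perp\otimes E_{j-1})\oplus(V\otimes E_j),\qquad 0\leq j\leq J+1,
\]
and $\BB_0=V\otimes\psi_*$. The next lemma is proved in the Appendix.

\begin{lem}\label{lem:K}
For every profile and every $0<\mu<(\tr G_V)/w$ there is a coupling $K$ that preserves each $\BB_j$ and has the following properties:
\begin{enumerate}
\item[\rm(a)] the restrictions of $K$ to $\BB_1,\dots,\BB_{J+1}$ have pairwise disjoint spectra;
\item[\rm(b)] $\langle y,(G_V\otimes\id)y\rangle>\mu$ for every $j\geq1$ and every unit eigenvector $y\in\BB_j$ of $K$.
\end{enumerate}
\end{lem}

Since $K$ preserves $\BB_0$, the coupling $H_I^V+gK$ belongs to $\Aff_V$ for every real $g$. We estimate its speed with a Lyapunov operator (see \cite{PUJ16}), corrected by the first-order averaging that is customary in strong-coupling limits \cite{BFNPY19}.

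\begin{proposition}\label{prop:lyap}
Let $K$ be any coupling with the properties in Lemma~\ref{lem:K}. Let $z>1$ and $0<\alpha<(1-1/z)\mu$. If $g$ is large enough and $H_I=H_I^V+gK$, every solution of \eqref{eq:GKSL} satisfies
\[
\eps(\rho(t))\leq\tr(Q\rho(t))\leq2z^Je^{-\alpha t}\qquad\text{for all }t\geq0 .
\]
\end{proposition}

\begin{proof}
Let $F\in\XX_V$ act on $\BB_j$ as the scalar $f_j$, where $f_0=0$ and $f_j=z^{j-1}$ for $j\geq1$. Then $Q\leq F\leq z^JQ$ and $[K,F]=0$. The Heisenberg generator is $\LL_g^*=\LL_0^*+ig[K,\cdot\,]$. Put $Y=\LL_0^*(F)\in\XX_V$.

Since $V$ is lazy, $L_k$ is the sum of $(p\ell_kp+q\ell_kq)\otimes\id$, which preserves $\BB_j$, and of $p\ell_kq\otimes\id$, which maps $\BB_j$ into $\BB_{j-1}$. A vector $y\in\BB_j$, $j\geq1$, is an eigenvector of $F$, so the Hamiltonian does not contribute to $\langle y,Yy\rangle$, and
\begin{equation}\label{eq:drift}
\langle y,Yy\rangle=\sum_k\big\langle L_ky,(F-f_j)L_ky\big\rangle=-(f_j-f_{j-1})\,\langle y,(G_V\otimes\id)y\rangle .
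\end{equation}
Let $Q_\kappa$ be the spectral projectors of the restriction of $K$ to $\BB_0^\perp$, indexed by the eigenvalues, and set
\[
\overline Y=\sum_\kappa Q_\kappa YQ_\kappa,\qquad
Z=\sum_{\kappa\neq\kappa'}\frac{Q_\kappa YQ_{\kappa'}}{i(\kappa-\kappa')} .
\]
Then $Z\in\XX_V$ and $i[K,Z]=Y-\overline Y$. By (a), the range of each $Q_\kappa$ lies in a single rung. By (b), \eqref{eq:drift} and $f_j-f_{j-1}\geq(1-1/z)f_j$, it follows that $\overline Y\leq-(1-1/z)\mu F$.

The operator $F_g=F-Z/g$ satisfies $\LL_g^*(F_g)=\overline Y-\LL_0^*(Z)/g$. Both $Z$ and $\LL_0^*(Z)$ lie in $\XX_V$ and do not depend on $g$. As $F\geq Q$, for large $g$ we therefore have
\[
\LL_g^*(F_g)\leq-\alpha F_g,\qquad \tfrac23F\leq F_g\leq\tfrac43F .
\]
Hence $\tr(Q\rho(t))\leq\frac32\tr(F_g\rho(t))\leq\frac32e^{-\alpha t}\tr(F_g\rho(0))\leq2z^Je^{-\alpha t}$.
\end{proof}

\begin{theorem}\label{thm:crit}
Let $d,N\geq2$ and assume {\rm(D)} and {\rm(H)}. For every $h_A$, $h_S$ and $\psi_*$, problem \prob\ has a solution if and only if $\gamma>0$.

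More precisely, the set of stabilizing couplings is the union, over the lazy subspaces $V$ with $G_V\neq0$, of the sets $\{H_I\in\Aff_V:D_V(H_I)\neq0\}$. Each of these sets is open, dense and of full measure in the non-empty affine space $\Aff_V$.
\end{theorem}

\begin{proof}
If $G_V=0$, then \eqref{eq:LQ} shows that $Q\neq0$ lies in $\ker\LL^*$, so $D_V$ vanishes on $\Aff_V$. If $G_V\neq0$, Proposition~\ref{prop:lyap} with the profile $(1,\dots,1)$ gives a coupling in $\Aff_V$ for which $e^{t\LL^*}(Q)\to0$. By Proposition~\ref{prop:nec}(i), the polynomial $D_V$ is then not identically zero. All claims now follow from Proposition~\ref{prop:nec}(ii).
\end{proof}

For $d=2$, a lazy subspace with $G_V\neq0$ is a line. Every stabilizing coupling thus drives the composite system to a pure factorized state, as found in \cite{Ch26b}. For $d\geq3$ this can fail; see Section~\ref{sec:ex}.

\subsection{Speed of convergence}

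Upper bounds on the rate come from the following lemma, stated in the notation of Section~\ref{sec:eig}.

\begin{lem}\label{lem:step}
Assume {\rm(D)} and let $H$ be a time-dependent Hamiltonian. Let $1\leq m\leq d$, and let $\mu>0$ exceed $\|G_V\|$ for every lazy $V$ of dimension $m$. Suppose that a positive definite solution satisfies $\eps(\rho(t))=o(e^{-\mu t})$, and that $\lambda_m(t)\geq ce^{-\mu t}$ for some $c>0$ and all large $t$. Then $T_m(t)\geq c'e^{-\mu t}$ for some $c'>0$ and all large $t$.
\end{lem}

\begin{proof}
There is $\delta>0$ such that every projector $P$ of rank $m$ with $\tr(PP_*^\perp)\leq\delta$ satisfies
\begin{equation}\label{eq:inout}
\fin(P)-\fout(P)/\delta\leq\mu .
\end{equation}
Otherwise, letting $\delta\to0$, compactness would give a projector $P\leq P_*$ of rank $m$ with $\fout(P)=0$ and $\fin(P)\geq\mu$. Such a projector equals $p\otimes\pi$, where $p$ projects on a lazy $V$ of dimension $m$. Then $\fin(P)=\|G_V\|<\mu$, a contradiction.

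By \eqref{eq:tail}, there is $t_0$ such that $\tr(P_mP_*^\perp)\leq\delta$ and $\lambda_m\geq ce^{-\mu t}$ for $t\geq t_0$. If $t\geq t_0$ and $e^{\mu t}T_m\leq\delta c$, then $\lambda_m\geq T_m/\delta$. At almost all such times, \eqref{eq:Tdot} and \eqref{eq:inout} give $\dot T_m\geq-\mu T_m$. So $e^{\mu t}T_m$ cannot decrease while it is below $\delta c$, and it stays at least $\min\{\delta c,e^{\mu t_0}T_m(t_0)\}>0$.
\end{proof}

\begin{theorem}\label{thm:speed}
Let $d,N\geq2$ and assume {\rm(D)}. The following holds for every $h_A$, $h_S$ and $\psi_*$.
\begin{enumerate}
\item[\rm(i)] $\gamma/d\leq R_*\leq\bar\gamma$. Moreover, $R(H)\leq\bar\gamma$ for every time-dependent Hamiltonian.
\item[\rm(ii)] If $\gamma>0$, there is a coupling such that $\eps_H(t)\leq N^2e^{-\gamma t/(4d)}$ for all $t\geq0$.
\item[\rm(iii)] For every time-dependent Hamiltonian, $\eps_H(t)\geq1-e^{Ct}/N$, where $C=\|\sum_k[\ell_k,\ell_k^\dagger]\|$.
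\end{enumerate}
In particular, for fixed noise with $\gamma>0$ and a fixed tolerance in $(0,1)$, the least time in which a coupling can bring $\eps_H$ below the tolerance is of order $\log N$ as $N\to\infty$.
\end{theorem}

\begin{proof}
(i) The lower bound is trivial if $\gamma=0$. Otherwise, take $V$ with $\tr G_V=\gamma$ and the profile $(1,\dots,1)$, whose width is $d$. With $\mu$ close to $\gamma/d$ and $z$ large, Proposition~\ref{prop:lyap} applies to any $0<\alpha<\gamma/d$.

For the upper bound, suppose that $R(H)>\mu>\bar\gamma$, and consider the solution issued from $\id/n$. It satisfies $\eps(\rho(t))=o(e^{-\mu t})$. Since $\lambda_1\geq1/n$ and $\lambda_{m+1}\geq T_m/n$, we can apply Lemma~\ref{lem:step} successively with $m=1,\dots,d$. This yields $T_d\geq c'e^{-\mu t}$, which contradicts \eqref{eq:tail}.

(ii) Every $N\geq2$ has a profile of length $J+1\leq2\log_2N$. For $N=2,3,4$, take $(1,\dots,1)$. For $N\geq5$, write $N=a+2N'$ with $a\in\{1,2\}$ and $N'\geq2$. Double the entries of the profile obtained for $N'$, and put $a$ ones in front. The result is a profile of length at most $2+2\log_2N'\leq2\log_2N$.

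Take again $\tr G_V=\gamma$. Every width is at most $2d-1$, so Proposition~\ref{prop:lyap} applies with $z=2$ and $\alpha=\gamma/(4d)$. Its prefactor is $2^{J+1}\leq N^2$.

(iii) At every time, $\LL(\id)=\sum_k[L_k,L_k^\dagger]\leq C\id$. Let $\rho(0)=\id/n$. The matrix $\sigma=e^{Ct}\id/n-\rho$ satisfies $\sigma(0)=0$ and $\dot\sigma-\LL(\sigma)\geq0$. By Duhamel's formula $\sigma\geq0$, whence $\tr(P_*\rho(t))\leq e^{Ct}/N$.
\end{proof}

\section{The optimal rate for a qubit ancilla}\label{sec:qubit}

From here to the end of the section, $d=2$. Theorem~\ref{thm:speed} gives $\gamma/2\leq R_*\leq\gamma$, and we show that the lower bound is the true value. The idea is that the ancilla cannot damp both $\lambda_2$ and $\lambda_3$ at its full rate: near the target, their product decays at a rate of at most about $\gamma$.

\subsection{An inequality for three vectors}

\begin{lem}\label{lem:three}
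Let $\ell$ be a $2\times2$ matrix, $b=b(\ell)$ and $L=\ell\otimes\id$. Set
\[
\delta(u,v)=\big(|\langle u,Lv\rangle|-|\langle v,Lu\rangle|\big)^2 .
\]
\begin{enumerate}
\item[\rm(i)] If $u,v$ are orthonormal, then $\delta(u,v)\leq b^2$.
\item[\rm(ii)] If $u_0,u,v$ are orthonormal and $u_0$ is an eigenvector of $L$, then
\[
\delta(u_0,u)+\delta(u_0,v)+\delta(u,v)\leq b^2 .
\]
\end{enumerate}
\end{lem}

\begin{proof}
We may assume that $\ell$ is not scalar, so that its eigenspaces are lines. In case (ii), it follows that $u_0=\phi\otimes\xi$, where $\phi$ is a unit eigenvector of $\ell$. In case (i), let $\phi$ be any unit eigenvector. In a suitable orthonormal basis $(\phi,\phi^\perp)$,
\[
\ell=\begin{pmatrix}\zeta_1&b\\0&\zeta_2\end{pmatrix},\qquad
A:=L-\zeta_2\id=\begin{pmatrix}\zeta_1-\zeta_2&b\\0&0\end{pmatrix}\otimes\id .
\]
We claim that, for all $x,y\in\mathcal H$,
\begin{equation}\label{eq:gram}
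\big(|\langle x,Ay\rangle|-|\langle y,Ax\rangle|\big)^2\leq b^2\big(\|x\|^2\|y\|^2-|\langle x,y\rangle|^2\big).
\end{equation}
Choose a real $\theta$ such that $B=e^{i\theta}A+e^{-i\theta}A^\dagger$ satisfies $\langle x,Bx\rangle=0$. We have $B=\beta\otimes\id$, where $\beta$ is Hermitian and $\det\beta=-b^2$. By the Cayley--Hamilton theorem, $B^2=(\tr\beta)B+b^2\id$, and therefore $\|Bx\|=b\|x\|$. As $Bx$ is orthogonal to $x$,
\[
\big||\langle x,Ay\rangle|-|\langle y,Ax\rangle|\big|\leq|\langle Bx,y\rangle|\leq b\,\|x\|\,\mathrm{dist}(y,\C x),
\]
which is \eqref{eq:gram}. The operators $A$ and $L$ have the same matrix elements between orthogonal vectors, so (i) follows.

For (ii), put $\eta=\phi^\perp\otimes\xi$, $a_1=\langle\eta,u\rangle$ and $a_2=\langle\eta,v\rangle$. From $Lu_0=\zeta_1u_0$ and $L^\dagger u_0=\bar\zeta_1u_0+b\eta$ we get
\[
\delta(u_0,u)=b^2|a_1|^2,\qquad\delta(u_0,v)=b^2|a_2|^2 .
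\]
The vectors $x=u-a_1\eta$ and $y=v-a_2\eta$ are orthogonal to $u_0$. Since $A^\dagger\eta=0$ and $A\eta=bu_0$, we have $\langle u,Av\rangle=\langle x,Ay\rangle$ and $\langle v,Au\rangle=\langle y,Ax\rangle$. Thus \eqref{eq:gram} gives
\[
\delta(u,v)\leq b^2\big((1-|a_1|^2)(1-|a_2|^2)-|a_1a_2|^2\big)=b^2\big(1-|a_1|^2-|a_2|^2\big).
\]
Adding the three terms proves (ii).
\end{proof}

\subsection{Decay of the third symmetric function}

Consider
\[
e_3(\rho)=\sum_{i<j<l}\lambda_i\lambda_j\lambda_l,\qquad\text{so that}\qquad
\lambda_1\lambda_2\lambda_3\leq e_3\leq n^3\lambda_2\lambda_3 .
\]
This is a polynomial in $\tr\rho$, $\tr\rho^2$ and $\tr\rho^3$. Hence $\dot e_3=\sum_i(\partial_ie_3)\langle u_i,\dot\rho\,u_i\rangle$ almost everywhere, even when eigenvalues coincide. Put $c_{ij}=\sum_{l\neq i,j}\lambda_l$. Since $\partial_je_3-\partial_ie_3=(\lambda_i-\lambda_j)c_{ij}$, equation \eqref{eq:diag} gives
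\[
\dot e_3=\sum_{i<j}c_{ij}(\lambda_i-\lambda_j)\big(x_{ji}^2\lambda_i-x_{ij}^2\lambda_j\big)
=\sum_{i<j}c_{ij}\Big[(x_{ji}\lambda_i-x_{ij}\lambda_j)^2-(x_{ij}-x_{ji})^2\lambda_i\lambda_j\Big].
\]
Grouping the last terms by triples, we obtain
\begin{equation}\label{eq:e3}
-\dot e_3=\sum_{i<j<l}\lambda_i\lambda_j\lambda_l\,\Delta_{ijl}-\sum_{i<j}c_{ij}(x_{ji}\lambda_i-x_{ij}\lambda_j)^2,
\end{equation}
where
\[
\Delta_{ijl}=(x_{ij}-x_{ji})^2+(x_{il}-x_{li})^2+(x_{jl}-x_{lj})^2 .
\]
The $x_{ij}$ and $\Delta_{ijl}$ are bounded continuous functions of the orthonormal basis $(u_i)$. The right-hand side of \eqref{eq:e3} does not involve $H$.

\begin{proposition}\label{prop:e3}
Let $d=2$ and $\gamma'>\gamma>0$. There is $\eps_0>0$ such that the right-hand side of \eqref{eq:e3} is at most $\gamma'e_3(\rho)$ for every positive definite state $\rho$ with $\eps(\rho)\leq\eps_0$.
\end{proposition}

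\begin{proof}
The triangle inequality for the Euclidean norm in the index $k$ gives
\[
(x_{ij}-x_{ji})^2\leq\sum_k\big(|\langle u_i,L_ku_j\rangle|-|\langle u_j,L_ku_i\rangle|\big)^2 .
\]
By Lemma~\ref{lem:three} and \eqref{eq:gamma2}, every orthonormal basis therefore satisfies
\begin{equation}\label{eq:two}
(x_{12}-x_{21})^2\leq\gamma,
\end{equation}
and, if $u_1$ is a common eigenvector of the $L_k$,
\begin{equation}\label{eq:three}
\Delta_{1jl}\leq\gamma\qquad(1<j<l).
\end{equation}

Suppose that the statement is false. Then there is a sequence of positive definite states, with $\eps(\rho)\to0$, on which the right-hand side of \eqref{eq:e3} exceeds $\gamma'e_3$. Passing to a subsequence, we may assume that the eigenvalues and the eigenbases converge. We have $\lambda_1\geq1/n$, and $\lambda_3\to0$ by \eqref{eq:tail}. The weights $\lambda_i\lambda_j\lambda_l/e_3$ sum to one, and the corresponding average of the $\Delta_{ijl}$ exceeds $\gamma'$. We reach a contradiction by showing that, for each triple, either the weight tends to zero or $\lim\Delta_{ijl}\leq\gamma$.

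\emph{Case 1: $\lim\lambda_2>0$.} A triple that is not of the form $(1,2,l)$ has weight at most $\lambda_1\lambda_3\lambda_4/e_3\leq\lambda_4/\lambda_2$, which tends to zero. By \eqref{eq:tail}, $P_2\to P_*$. As $P_*$ commutes with every $L_k$, the entries $x_{il}$ and $x_{li}$ with $i\leq2<l$ tend to zero. Hence $\lim\Delta_{12l}\leq\gamma$, by \eqref{eq:two}.

\emph{Case 2: $\lambda_2\to0$.} A triple that does not contain $1$ has weight at most $\lambda_4/\lambda_1$, which tends to zero. For $j\geq2$ we have $c_{1j}\geq\lambda_3$. The right-hand side of \eqref{eq:e3} is positive, so
\[
\lambda_3\,(x_{j1}\lambda_1-x_{1j}\lambda_j)^2=O(e_3)=O(\lambda_2\lambda_3).
\]
It follows that $x_{j1}\to0$ for every $j\geq2$. In other words, the limit of $u_1$ is a common eigenvector of the $L_k$. Hence $\lim\Delta_{1jl}\leq\gamma$, by \eqref{eq:three}.
\end{proof}

We can now prove the main result on the rate.

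\begin{theorem}\label{thm:qubit}
Let $d=2$ and $N\geq2$, assume {\rm(D)}, and let $\gamma$ be given by \eqref{eq:gamma2}. Then, for every $h_A$, $h_S$ and $\psi_*$,
\[
R_*=\frac\gamma2 .
\]
Moreover, $R(H)\leq\gamma/2$ for every time-dependent Hamiltonian on $\C^2\otimes\C^N$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:speed}(i) gives $R_*\geq\gamma/2$ and settles the case $\gamma=0$. Let $\gamma>0$, and suppose that $R(H)>\mu>\gamma/2$ for some time-dependent $H$. The solution issued from $\id/n$ satisfies $\eps(\rho(t))=o(e^{-\mu t})$. By Proposition~\ref{prop:e3} with $\gamma'=2\mu$, we have $\dot e_3\geq-2\mu e_3$ for almost all large $t$. So, for some $c>0$ and all large $t$,
\[
ce^{-2\mu t}\leq e_3\leq n^3\lambda_2\lambda_3\leq n^3\lambda_2\,\eps(\rho(t)).
\]
Thus $\lambda_2\geq e^{-\mu t}$ for large $t$. The only lazy subspace of dimension two is $V=\C^2$, for which $G_V=0$. Lemma~\ref{lem:step} with $m=2$ then gives $T_2\geq c'e^{-\mu t}$, which contradicts \eqref{eq:tail}.
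\end{proof}

\begin{remark}
The rate $R(H)$ concerns one Hamiltonian and all large times, as is natural for stabilization. Preparation at a single prescribed instant $T$ is a different task. For $N=2$ and $\ell=\sqrt\gamma\,|0\rangle\langle1|$, one can let the ancilla relax and swap it with the system just before $T$. The infidelity at that instant is then close to $e^{-\gamma T}$.
\end{remark}

\section{Examples}\label{sec:ex}

\paragraph{An explicit coupling for a qubit ancilla.}
Let $d=2$ and $\gamma>0$. Choose a basis $|0\rangle,|1\rangle$ in which the $\ell_k$ are upper triangular, and take $V=\C|0\rangle$. Complete $\psi_0=\psi_*$ to an orthonormal basis $\psi_0,\dots,\psi_{N-1}$, put $E_j=\C\psi_j$, and consider the truncated Jaynes--Cummings coupling
\[
K=\sum_{j=1}^{N-1}\sqrt j\,\Big(|0\rangle\langle1|\otimes|\psi_j\rangle\langle\psi_{j-1}|+|1\rangle\langle0|\otimes|\psi_{j-1}\rangle\langle\psi_j|\Big).
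\]
Its eigenvalues are $\pm\sqrt j$ on $\BB_j$ for $1\leq j<N$, and $0$ on $\BB_N$. In the corresponding eigenvectors, $G_V\otimes\id=\gamma|1\rangle\langle1|\otimes\id$ has expectation $\gamma/2$ and $\gamma$, respectively. So $K$ has the properties of Lemma~\ref{lem:K} for every $\mu<\gamma/2$.

By Proposition~\ref{prop:lyap} and Theorem~\ref{thm:qubit}, the rate of $H_I^V+gK$ tends to the optimal value $\gamma/2$ as $g\to\infty$. Also, $D_V(H_I^V+gK)$ is a non-zero polynomial in $g$, of degree at most $(2N-1)^2$. The coupling is therefore stabilizing for all real $g$, with at most $(2N-1)^2$ exceptions. For $N=4$, this gives a closed-form solution of the Bell-state problem treated numerically in \cite{Ch26b}.

\paragraph{Stabilization without a pure equilibrium.}
Let $d=3$, $\ell_1=|0\rangle\langle1|$, $\ell_2=|1\rangle\langle0|$ and $\ell_3=|0\rangle\langle2|$. The $L_k$ are nilpotent and their kernels intersect trivially, so they have no common eigenvector. The composite system thus has no pure equilibrium, whatever the Hamiltonian. Yet the span $V$ of $|0\rangle$ and $|1\rangle$ is lazy, with $G_V=|2\rangle\langle2|$. Every pure state of $\mathbf S$ can be stabilized, and $R_*\geq1/3$.

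\paragraph{Sharpness of $\gamma/d$ for large $N$.}
Schur's inequality bounds the squared Frobenius norm of a matrix from below by the sum of the squared moduli of its eigenvalues. Along a positive definite solution, it gives
\[
\frac{\mathrm d}{\mathrm dt}\log\det\rho=\sum_k\big(\|\rho^{-1/2}L_k\rho^{1/2}\|_F^2-\|L_k\|_F^2\big)\geq-N\sum_kb(\ell_k)^2 .
\]
On the other hand, $\det\rho\leq\eps(\rho)^{d(N-1)}$ by \eqref{eq:tail}. Take $\ell_k=\sqrt{\gamma_k}\,|0\rangle\langle k|$ for $1\leq k<d$. Then $\gamma=\sum_k\gamma_k=\sum_kb(\ell_k)^2$, and we obtain
\[
\frac\gamma d\leq R_*\leq\frac N{N-1}\,\frac\gamma d .
\]
So, for every $d$, the factor $1/d$ in Theorem~\ref{thm:speed}(i) is the best one that is independent of $N$ and of the noise.

\section{Conclusions}

Whether a finite-dimensional noisy ancilla can stabilize a pure state through a freely chosen static coupling depends only on its noise operators. The dimension of the system, the target and the local Hamiltonians play no role. For a qubit ancilla the same is true of the optimal rate $\gamma/2$, and time-dependent control does not increase it.

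Our speed estimates require a sufficiently strong coupling, whose size we have not bounded, and we impose no locality inside $\mathbf S$. The best rate under such constraints is not determined here. Neither is the exact value of $R_*$ for $d\geq3$, where we have only the two-sided bound of Theorem~\ref{thm:speed}.

\appendix
\section{Construction of the mixing coupling}

We prove Lemma~\ref{lem:K} in four steps.

\emph{Step 1: matrices with flat eigenvectors.}
Let $\Sigma_m$ be the Hermitian $m\times m$ matrix with entries $i\sgn(a-a')$, $1\leq a,a'\leq m$. Its diagonal is zero, and its leading $s\times s$ block is $\Sigma_s$. If $\zeta^m=-1$, then
\[
\sum_{a'=1}^m\sgn(a-a')\zeta^{a'}=\zeta^a\sum_{l=1}^{m-1}\zeta^{-l}=\zeta^a\,\frac{\zeta+1}{\zeta-1}.
\]
So $\Sigma_m$ has the $m$ distinct eigenvalues $i(\zeta+1)/(\zeta-1)$, and all components of its unit eigenvectors have modulus $m^{-1/2}$.

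\emph{Step 2: cancelling the partial traces.}
Put $\nu_{J+1}=0$, and identify $E_j$ unitarily with $\C^{\nu_j}\otimes E_{j-1}$. For $1\leq j\leq J+1$ we then have
\[
\BB_j=W_j\otimes E_{j-1},\qquad W_j=V^\perp\oplus(V\otimes\C^{\nu_j}),\qquad d_j:=\dim W_j=s+r\nu_j\leq w .
\]
Fix an orthonormal basis of $V^\perp$ that diagonalizes $G_V$. Append to it an orthonormal basis of $V\otimes\C^{\nu_j}$, and let $k_j$ be the operator on $W_j$ with matrix $\Sigma_{d_j}$. The compression of $k_j$ to $V^\perp$ is $\Sigma_s$, for every $j$. For $j\leq J$, let $\tau_j$ be the partial trace over $V$ of the compression of $k_j$ to $V\otimes\C^{\nu_j}$. It is a traceless Hermitian $\nu_j\times\nu_j$ matrix. In particular, $\tau_J=0$.

Given real numbers $\omega_1,\dots,\omega_J$, set
\[
\omega_{J+1}=-\frac1{m_J}\sum_{j=1}^Jm_{j-1}\omega_j,
\]
and define traceless Hermitian operators $C_j$ on $E_{j-1}$ by
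\[
C_1=0,\qquad C_{j+1}=-\frac1s\big(\omega_j\,\tau_j\otimes\id+r\,\id\otimes C_j\big)\quad(1\leq j\leq J).
\]
Let $K'$ vanish on $\BB_0$ and act on $\BB_j$, $j\geq1$, as
\[
K_j=\omega_j\,k_j\otimes\id+\id\otimes C_j .
\]
The blocks of $K_j$ that connect $V^\perp\otimes E_{j-1}$ with $V\otimes E_j$ contribute to neither partial trace, because $V\perp V^\perp$ and $E_{j-1}\perp E_j$. Hence $\tr_AK'$ preserves every $E_j$. On $E_0$ it equals $sC_1=0$, and on $E_j$, $j\geq1$, it equals
\[
\omega_j\,\tau_j\otimes\id+r\,\id\otimes C_j+sC_{j+1}=0 .
\]
Likewise, $k_0:=\tr_SK'$ preserves $V$ and $V^\perp$. On $V^\perp$ it equals $\sum_{j=1}^{J+1}m_{j-1}\omega_j\Sigma_s=0$. Also, $\tr k_0=\tr(\tr_AK')=0$. Therefore
\[
\widetilde K=K'-k_0\otimes\pi
\]
is a coupling. It preserves every rung, and it equals $K_j$ on $\BB_j$ for $j\geq1$.

\emph{Step 3: property {\rm(b)}.}
The operator $C_j$ depends only on $\omega_1,\dots,\omega_{j-1}$. We can thus choose $\omega_1,\dots,\omega_J>0$ successively, so large that the gaps between the eigenvalues of $\omega_jk_j$ exceed $2\|C_j\|$. Since $\tau_J=0$, the operator $C_{J+1}$ does not depend on $\omega_J$, whereas $|\omega_{J+1}|\to\infty$ as $\omega_J\to\infty$. Enlarging $\omega_J$, we obtain the gap condition for $j=J+1$ too.

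Every unit eigenvector of $K_j$ is then the tensor product of a unit eigenvector of $k_j$ with a unit vector of $E_{j-1}$. By Step 1, the expectation of $G_V\otimes\id$ in such a vector is $(\tr G_V)/d_j>\mu$. So $\widetilde K$ satisfies (b).

\emph{Step 4: property {\rm(a)}.}
Take $\beta_1>\dots>\beta_J>0$ and $\beta_0=-\sum_{j\geq1}m_j\beta_j$. If $J\geq2$, take $\beta_1$ so large that $-r\beta_0>s\beta_2$. Let $\beta$ act on $E_j$ as the scalar $\beta_j$, and put
\[
K''=(sp-rq)\otimes\beta .
\]
Both factors are traceless, so $K''$ is a coupling, and it preserves every rung. Its spectrum is $\{s\beta_j,-r\beta_{j-1}\}$ on $\BB_j$ for $1\leq j\leq J$, and $\{-r\beta_J\}$ on $\BB_{J+1}$. These sets are pairwise disjoint.

Consider the restrictions of $\widetilde K+\eta K''$ to two different rungs among $\BB_1,\dots,\BB_{J+1}$. The resultant of their characteristic polynomials is a polynomial in $\eta$. It is non-zero for large $\eta$, hence for all but finitely many $\eta$. So (a) holds for all small $\eta\neq0$. Property (b) persists for small $\eta$, because it is a strict inequality and every limit of unit eigenvectors in $\BB_j$, as $\eta\to0$, is a unit eigenvector of $K_j$. Thus $K=\widetilde K+\eta K''$ has all the required properties when $\eta\neq0$ is small. \qed

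\end{document}
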